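# EFFICIENT PROGRAMS WITH IRREVERSIBLE INVESTMENT AND ARBITRARY DEPRECIATION

Claude

*Autonomous unpublished manuscript*

## The Limits of the Cass Criterion and of the Golden Rule

Inefficient programs are completely characterized, under a uniform curvature condition, in a one-good model with irreversible investment and an arbitrary pattern of depreciation. Two classical results turn out to depend on how fast old capital wears out. For schedules with a limiting rate of depreciation, the Cass criterion is valid for all uniformly interior and smooth competitive programs if and only if that rate is positive. In a smooth stationary economy with eventually non-increasing schedules, the golden rule program is efficient if and only if an explicit series diverges. If the fraction of capital surviving to age $j$ is $j^{-\beta}$, $\beta>1$, this requires exactly $\beta\ge 3/2$. When the series converges, the undiscounted Ramsey problem started at the golden rule, with one capital good and curved utility, has no weakly maximal solution.

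## 1. Introduction

This paper asks how an efficient program can be recognized when investment is irreversible and depreciation is not geometric. If capital can be dismantled and consumed, an investment is a commitment for one period. If it cannot, it is a commitment to a whole stream of services, and the shape of that stream should matter. We shall find that it can overturn both the Cass criterion and the efficiency of the golden rule.

We begin with earlier work. For the reversible one-good model, Cass and Yaari (1971) showed that efficient programs are those which maximize the value of consumption. Cass (1972) obtained a test which uses the given program alone: under bounds on stocks and curvature, a program with competitive prices $\langle p_t\rangle$ is efficient if and only if

$$\sum_t 1/p_t=\infty. \tag{1.1}$$

The test was extended by Benveniste and Gale (1975), Benveniste (1976) and Mitra (1979), and to uncertainty by Zilcha (1990). Dognini (2026) gives a recent version for overlapping generations economies with production. In these models, production links consecutive dates through finitely many stocks.

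Irreversibility was introduced into this theory by Mitra (1978), who showed that inefficiency also requires the value of gross investment to stay away from zero. Mitra and Ray (1983), our starting point, showed that the Cass–Yaari theorem fails under irreversibility, and developed a duality theory in which installed capital and new output have separate prices. Both papers assume that all surviving capital depreciates at the same rate, whatever its age. Other schedules are familiar from vintage models [Benhabib and Rustichini (1991)], but we know of no complete test of efficiency for them.

We obtain three results.

(a) Theorem 3.1 gives such a test for arbitrary survival coefficients, assuming the curvature condition (S) below. It also measures, up to a constant factor, the consumption that can be recovered at any given date. It extends to uncertainty (Corollary 3.1), and has a dual form in terms of prices (Theorem 4.1).

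(b) Theorem 4.3 determines when the test reduces to (1.1), for programs with uniform bounds on investment, stocks, productivity and curvature. Among summable schedules with a limiting depreciation rate, it does so exactly when the rate is positive. For every such schedule with limiting rate zero, there is a technology, with time-varying productivity, in which an inefficient competitive program satisfies (1.1).

(c) Section 5 treats a smooth stationary economy with several capital goods. Let $m(t)$ be the value, at zero interest, of the capital built by $t$ successive unit investments, each divided equally among the goods. The golden rule program is weakly maximal if and only if $\sum_t m(t)^{-2}=\infty$. For eventually non-increasing schedules, the same condition is necessary and sufficient for its efficiency. With one capital good and curved utility, it is then also necessary and sufficient for any weakly maximal program to exist from the golden rule history.

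Result (c) contrasts with the role of the golden rule as the boundary of overaccumulation [Phelps (1965)], and with the existence theorem of Brock (1970) for finitely many stocks. The Phelps–Koopmans theorem is known to fail under non-convexities [Mitra and Ray (2012)], but our technology is convex. The failure here requires a capital stock which is physically finite but has infinite value at zero interest. With several capital goods we treat only the golden rule program.

Two ideas come from outside economics. The form of the test, and the change of variable in Lemma 3.1, are adapted from the theory of superlinear equations: see Brezis and Cabré (1998), Kalton and Verbitsky (1999) and, for general kernels, Grigor'yan and Verbitsky (2020). The number $3/2$ is a critical exponent of Fujita type; Laskri and Tatar (2010) study the analogue for fractional differential inequalities.

## 2. Feasible programs

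The technology consists of output functions $\langle g_t\rangle_0^\infty$, survival coefficients $d_{st}$, and the remains $\langle \xi_t\rangle_0^\infty$ of the initial stock. One unit of investment at date $s$ provides $d_{st}$ units of capital at date $t>s$. We assume

(T.1) $g_t:\mathbb R_+\to\mathbb R_+$ is non-decreasing, continuous and concave,

(T.2) $d_{st}\ge0$ and $\xi_t\ge0$.

A *feasible program* is a sequence of stocks, consumptions and investments $\langle x,c,z\rangle$ with

$$x_t=\xi_t+\sum_{s<t}d_{st}z_s,\qquad c_t=g_t(x_t)-z_t,\qquad (c_t,z_t)\ge0,\qquad t\ge0. \tag{2.1}$$

Apart from dating, the model of Mitra and Ray is the case $d_{st}=\delta_{s+1}\cdots\delta_{t-1}$. Gestation lags and finite lifetimes are also allowed. If $d_{st}=d_{t-s}$, we call $\langle d_j\rangle_1^\infty$ the *schedule*.

A feasible program is *inefficient* if another feasible program has $c'_t\ge c_t$ at all dates, with strict inequality at some date. It is *efficient* otherwise. Given a utility function $u$, it is *optimal* (weakly maximal) if every feasible program satisfies

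$$\liminf_{T\to\infty}\sum_{t=0}^T[u(c'_t)-u(c_t)]\le0. \tag{2.2}$$

In sections 3 and 4 we examine a feasible program for which $x_t>0$ and the derivative $\gamma_t=g_t'(x_t)$ exists and is positive. Put $a_{st}=\gamma_td_{st}$ and $(A\varepsilon)_t=\sum_{s<t}a_{st}\varepsilon_s$. Define

$$G(s,s)=1,\qquad G(s,t)=\sum_{s\le k<t}G(s,k)a_{kt}\quad(t>s),\qquad G(s,t)=0\quad(t<s).$$

To first order, $G(s,t)$ is the investment which must be given up at $t$ if one unit is given up at $s$ and later consumption is maintained. It is the sum of the products $a_{sk_1}a_{k_1k_2}\cdots a_{k_lt}$ over all increasing chains of dates from $s$ to $t$. Hence

$$G(s,t)=\sum_{k>s}a_{sk}G(k,t)\quad(t>s),\qquad G(s,k)G(k,t)\le G(s,t), \tag{2.3}$$

and the solution of $\varepsilon=A\varepsilon+f$ is $\varepsilon_t=\sum_sG(s,t)f_s$.

The output lost beyond first order is measured by

$$L_t(v)=g_t(x_t)-g_t(x_t-v/\gamma_t)-v,\qquad 0\le v\le\gamma_tx_t.$$

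This function is convex and non-decreasing, with $L_t(0)=0$. If investment is reduced to $z'=z-\varepsilon$, where $0\le\varepsilon\le z$, then

$$c'_t-c_t=\varepsilon_t-(A\varepsilon)_t-L_t\big((A\varepsilon)_t\big). \tag{2.4}$$

Our curvature condition is

(S) *There are $K\ge1$ and $\theta>0$ such that, for all $t$, all $0\le v\le\gamma_tx_t$ and all $0\le\lambda\le1$,*

$$L_t(v)\le Kv,\qquad L_t(\lambda v)\le K\lambda^{1+\theta}L_t(v).$$

*Remark.* Condition (S) allows linear technologies and unbounded growth, and does not restrict $\langle z_t\rangle$. It holds for every program with positive stocks if the elasticities $xg_t'/g_t$ and $-x^2g_t''/g_t$ lie between two positive constants. In that case Taylor's formula places $L_t(v)$ between constant multiples of $v^2/g_t(x_t)$.

## 3. A direct characterization of inefficiency

Fix a date $s$ and write $e_t=G(s,t)$. Consider numbers $\alpha>0$ such that

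$$\alpha e_t\le z_t\quad\text{for all } t. \tag{3.1}$$

For such $\alpha$, and each $T$ with $e_T>0$, define

$$B_T(s,\alpha)=\frac1{\alpha e_T}\sum_{s<t\le T}G(t,T)\,L_t(\alpha e_t). \tag{3.2}$$

The terms are well defined, since $\alpha e_t=\alpha(Ae)_t\le(Az)_t\le\gamma_tx_t$ for $t>s$. If $e_T=0$, the sum vanishes by (2.3). The number $B_T$ compares the higher-order losses, carried forward to date $T$, with the first-order effect at that date. By (S),

$$B_T(s,\lambda\alpha)\le K\lambda^\theta B_T(s,\alpha),\qquad 0<\lambda\le1. \tag{3.3}$$

The main step is the following bound.

**Lemma 3.1.** *Assume (S). Suppose that a feasible program has $c'_t\ge c_t$ for all $t$, and $c'_s\ge c_s+W$ with $W>0$. Then (3.1) holds with $\alpha=W$, and $B_T(s,W)\le C$ for all $T$, where $C$ depends only on $K$ and $\theta$.*

*Proof.* By induction on $t$, $z'\le z$. Thus $\varepsilon=z-z'$ satisfies (2.4). Define $v_t=0$ for $t<s$, $v_s=W$, and

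$$v_t=(Av)_t+L_t\big((Av)_t\big),\qquad t>s.$$

Induction shows that this is well defined, that $We\le v\le\varepsilon\le z$, and that $v_t=0$ whenever $e_t=0$. In particular (3.1) holds.

From now on consider only dates with $e_t>0$, and put $w_t=v_t/(We_t)\ge1$. For $t>s$, the weights $\pi_{kt}=a_{kt}e_k/e_t$, $k<t$, sum to one. Let $\bar w_t=\sum_k\pi_{kt}w_k$. Then $(Av)_t=We_t\bar w_t$, so

$$w_t=\bar w_t(1+\rho_t),\qquad \rho_t\equiv\frac{L_t(We_t\bar w_t)}{We_t\bar w_t}\in[0,K].$$

Applying (S) with $\lambda=1/\bar w_t$ gives

$$b_t\equiv L_t(We_t)/(We_t)\le K\bar w_t^{-\theta}\rho_t.$$

By convexity, $(1+\rho)^{-\theta}\le1-K\rho/C$ on $[0,K]$, where $C=K^2/[1-(1+K)^{-\theta}]$. Using this and then Jensen's inequality,

$$w_t^{-\theta}\le\bar w_t^{-\theta}-b_t/C\le\sum_k\pi_{kt}w_k^{-\theta}-b_t/C. \tag{3.4}$$

On the other hand, the numbers $B_t=B_t(s,W)$ satisfy $B_s=0$ and $B_t=\sum_k\pi_{kt}B_k+b_t$. Since $w_s=1$, induction with (3.4) yields $w_t^{-\theta}+B_t/C\le1$. Hence $B_t\le C$. ∎

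Let $W_s$ be the supremum of $c'_s-c_s$ over feasible programs with $c'\ge c$. Let $\alpha_s$ be the supremum of the numbers $\alpha$ which satisfy (3.1) and $\sup_TB_T(s,\alpha)\le1$, or zero if there are none.

**Theorem 3.1.** *Under (S), a program is inefficient if and only if there are a date $s$ and a number $\alpha>0$ such that*

(a) $\alpha G(s,t)\le z_t$ *for all* $t$,

(b) $\sup_TB_T(s,\alpha)<\infty$.

*Moreover, $k\alpha_s\le W_s\le\alpha_s/k$ for all $s$, where $k>0$ depends only on $K$ and $\theta$.*

*Proof (Necessity).* Lemma 3.1 gives (a) and (b). Together with (3.3), it also gives $\alpha_s\ge(KC)^{-1/\theta}W_s$.

*(Sufficiency).* By (3.3), we may reduce $\alpha$ so that $B_T(s,\alpha)\le1$ for all $T$. Let $\lambda=(2K)^{-1/\theta}$, and put

$$\varepsilon_T=\tfrac12\lambda\alpha e_T+\sum_{s<t\le T}G(t,T)L_t(\lambda\alpha e_t). \tag{3.5}$$

By (3.3), $0\le\varepsilon\le\lambda\alpha e\le z$. For $t>s$ we therefore have $(A\varepsilon)_t\le\lambda\alpha e_t$, while $\varepsilon_t-(A\varepsilon)_t=L_t(\lambda\alpha e_t)$. By (2.4), the program with $z'=z-\varepsilon$ has $c'\ge c$ and $c'_s=c_s+\lambda\alpha/2$. This proves inefficiency, and shows that $W_s\ge\lambda\alpha_s/2$. ∎

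*Remark.* Let $d_j=\delta^{j-1}$, and suppose that $\gamma_t$ and $L_t(v)/v^2$ lie between positive constants. Put $q_t=\prod_{k\le t}(\delta+\gamma_k)^{-1}$. Then

$$G(s,t)=\frac{\gamma_t}{\delta+\gamma_t}\,\frac{q_s}{q_t},\qquad t>s.$$

So (a) amounts to $\liminf q_tz_t>0$, and (b) to $\sum_t1/q_t<\infty$. These are the two conditions of Mitra (1978).

The theorem extends to uncertainty. Suppose that $g_t$, $\xi_t$, $d_{st}$ and all programs are adapted, at date $t$, to a filtration $\langle\mathcal F_t\rangle$. Call a program inefficient if another has $c'\ge c$ almost surely, with strict inequality at some date with positive probability.

**Corollary 3.1.** *Suppose that (S) holds almost surely, with non-random constants. A program is inefficient if and only if there are $s$, $\alpha>0$ and an event $E\in\mathcal F_s$ of positive probability on which, almost surely, (3.1) holds and $\sup_TB_T(s,\alpha)\le1$.*

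*Proof.* For necessity, choose $s$ and $W>0$ so that $E=\{c'_s\ge c_s+W\}$ has positive probability. Apply Lemma 3.1 and (3.3) along each sample path. For sufficiency, use (3.5) on $E$, and $\varepsilon=0$ elsewhere. This sequence is adapted. ∎

## 4. Competitive prices and the Cass criterion

Following Mitra and Ray (1983), we distinguish the price $p_t$ of output from the value of a unit of newly installed capital, which we take to be the present value of its returns,

$$r_t=\sum_{k>t}a_{tk}p_k.$$

A *price system from date $s$* is a non-negative sequence $p$, defined on the dates with $e_t=G(s,t)>0$, such that $p_s=1$ and $r_t\le p_t$ at each of these dates. At such prices no marginal investment earns a profit.

**Theorem 4.1.** *Under (S), a program is efficient if and only if, for each pair $(s,\alpha)$ satisfying (3.1), there is a price system from date $s$ with*

$$\sum_{t>s}p_tL_t(\alpha e_t)=\infty. \tag{4.1}$$

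*Proof.* By Theorem 3.1, it suffices to show that such a price system exists exactly when $B_T=B_T(s,\alpha)$ is unbounded.

Given a price system and a horizon $N$, put $\mu_T=p_T-\sum_{T<k\le N}a_{Tk}p_k\ge0$. Backward induction gives

$$p_t=\sum_{T\le N}G(t,T)\mu_T,\qquad t\le N. \tag{4.2}$$

In particular $\sum_Te_T\mu_T=1$. Therefore

$$\sum_{s<t\le N}p_tL_t(\alpha e_t)=\alpha\sum_{T\le N}e_T\mu_TB_T\le\alpha\sup_TB_T.$$

Conversely, by (2.3), $p^T_t=G(t,T)/e_T$ is a price system with $p^T_t\le1/e_t$. For it, the series in (4.1) equals $\alpha B_T$. If $B_{T_k}\ge2^k$ for $k\ge1$, then $\sum_k2^{-k}p^{T_k}$ is a price system satisfying (4.1). ∎

We now ask what can be learned from a single price system. Call a program *uniform* if, for some $M\ge1$ and all $t$ and $v$,

$$z_t\ge1/M,\qquad x_t\le M,\qquad 1/M\le\gamma_t\le M,\qquad v^2/M\le L_t(v)\le Mv^2.$$

Uniform programs satisfy (S) with $\theta=1$. *Competitive prices* for such a program are positive numbers $\langle p_t\rangle_0^\infty$ with $r_t=p_t$ for all $t$. Given competitive prices, define

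$$h_{st}=\frac{p_tG(s,t)}{p_s},\qquad S_s=\sum_{t\ge s}\frac{h_{st}^2}{p_t}. \tag{4.3}$$

The numbers $a_{tk}p_k/p_t$ are the transition probabilities of a Markov chain, which follows a unit of value from one reinvestment to the next. Then $h_{st}$ is the probability that the chain started at $s$ visits $t$, so $h_{st}\le1$. Thus $S_s$ is the Cass series with each date weighted by the square of this probability.

**Lemma 4.1.** *Let $a_{st}\ge0$ and $p_t>0$ satisfy $r_t=p_t$ for all $t$, and suppose $S\equiv\sup_sS_s<\infty$. For any $M,b>0$, there is a sequence with $\varepsilon_0>0$, $0\le\varepsilon_t\le b$, and*

$$\varepsilon_t=(A\varepsilon)_t+M(A\varepsilon)_t^2,\qquad t\ge1. \tag{4.4}$$

*Proof.* Define $\varepsilon$ by (4.4), with $\varepsilon_0=\eta>0$, and let $v=A\varepsilon$. For $t\ge1$,

$$v_t=\eta G(0,t)+M\sum_{0<s<t}v_s^2G(s,t).$$

In the norm $\|f\|^2=\sum_tp_tf_t^2$, we have $\|G(s,\cdot)\|\le p_s\sqrt S$. Put $Q_T=\sum_{t\le T}p_tv_t^2$, so that $Q_0=0$. The triangle inequality gives

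$$\sqrt{Q_T}\le\sqrt S\,(\eta p_0+MQ_{T-1}).$$

If $4MS\eta p_0\le1$, it follows by induction that $MQ_T\le\eta p_0$ for all $T$. Also $G(s,t)\le p_s/p_t\le Sp_s$, since $1/p_t\le S_t$. Hence

$$\varepsilon_t=\eta G(0,t)+M\sum_{0<s\le t}v_s^2G(s,t)\le2S\eta p_0,$$

which is at most $b$ for small $\eta$. ∎

**Theorem 4.2.** *Consider a uniform program with competitive prices. If $S_s=\infty$ for every $s$, it is efficient. If $\sup_sS_s<\infty$, and in particular if $\sum_t1/p_t<\infty$, it is inefficient.*

*Proof.* If the program is inefficient, Theorem 4.1 gives $(s,\alpha)$ with $\sum_{t>s}p_tL_t(\alpha e_t)<\infty$. Then $S_s=\sum_tp_te_t^2/p_s^2<\infty$. The second assertion follows from (2.4) and Lemma 4.1, with $b=1/M$. ∎

So one half of the Cass criterion holds for every pattern of depreciation. To study the other half, consider a summable schedule of one of two kinds:

(i) $d_j>0$ for $j\le J$ and $d_j=0$ for $j>J$, in which case we put $\delta=0$;

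(ii) $d_j>0$ for all $j$, and $\delta=\lim_jd_{j+1}/d_j$ exists.

The *limiting rate of depreciation* is $1-\delta\ge0$. Say that the Cass criterion is *valid* for the schedule if, whatever $\langle g_t,\xi_t\rangle$ may be, a uniform program with competitive prices is efficient exactly when (1.1) holds.

The case $\delta=1$ needs some preparation. Put $D=\sum_jd_j$, $\gamma^-=1/(2D)$ and $\gamma^+=2/D$. A *pattern* is a sequence $\langle\gamma_t\rangle$ taking these two values. It determines $a_{st}$, $G$, $e_t=G(0,t)$, and

$$R_s\equiv\sum_tG(s,t)=1+\sum_{t>s}a_{st}R_t.$$

If $\gamma_t=\gamma^-$ for $t>N$, then $R_s=2$ for $s\ge N$, and every $R_s$ is finite. If $\gamma_t=\gamma^+$ for $t>N$, then $R_N=\infty$. As in Malinvaud (1953), we take limits of finite-horizon prices.

**Lemma 4.2.** *Let $\delta=1$, and let $\gamma$ be a pattern. For each $n$, take a pattern $\gamma^n$ which agrees with $\gamma$ up to date $n$, and a date $T_n>n$. Put $p^n_t=G^n(t,T_n)/G^n(0,T_n)$.*

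(a) *If $R_0=\infty$, a subsequence of $\langle p^n\rangle$ converges pointwise to competitive prices for $\gamma$.*

(b) *If $\gamma_t=\gamma^-$ for all large $t$, then $p^n_t\to R_t/R_0$ for each $t$.*

*Proof.* We have $p^n_0=1$ and $p^n_t\le1/(\gamma^-d_t)$ for $t\ge1$. So every subsequence has a pointwise convergent subsequence. Let $p$ be such a limit. By (2.3),

$$b_s\equiv p_s-\sum_{t>s}a_{st}p_t=\lim_{N\to\infty}\lim_{n}\sum_{t>N}d_{t-s}\gamma^n_tp^n_t\ge0.$$

Since $d_{t-s}/d_t\to1$, the number $b_s=b$ does not depend on $s$. Iterating the equation $p_s=b+\sum_ta_{st}p_t$ gives $p_s\ge bR_s$ if $b>0$.

(a) Here $b=0$. If some $p_s$ were zero, all later prices would be zero, and then all earlier ones, contradicting $p_0=1$.

(b) The sequence $q=p-bR$ is non-negative and satisfies $q_s=\sum_ta_{st}q_t$. We show that $q=0$; then $b=1/R_0$, and the assertion follows.

Let $\gamma_t=\gamma^-$ for $t>N$, and put $a_j=\gamma^-d_j$, so that $\sum_ja_j=1/2$. For $s\ge N$ we have $q_s=\sum_ja_jq_{s+j}$. Thus $q_{N+j}\le q_N/a_j$, and $q$ grows more slowly than any exponential.

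Given $\eta>0$, choose $J$ with $a_{j-1}\le(1+\eta)a_j$ for $j>J$. Put $f_s=\sum_{j>J}a_jq_{s+j}$. Then

$$f_{s+1}\le(1+\eta)f_s,\qquad q_s=f_s+\sum_{j\le J}a_jq_{s+j}.$$

Substitute the last equation into itself repeatedly. After $l$ steps the remainder is at most $2^{-l}\max_{t\le s+lJ}q_t$, which tends to zero. So $q_s=\sum_{j\ge0}w_jf_{s+j}$, with weights $w_j\ge0$ independent of $s$. Hence $q_{s+1}\le(1+\eta)q_s$.

As $\eta$ is arbitrary, $q$ is non-increasing from date $N$ on. This gives $q_s\le q_s/2$, so $q_s=0$ for $s\ge N$. Backward induction completes the proof. ∎

**Theorem 4.3.** *For a summable schedule of kind (i) or (ii), the Cass criterion is valid if and only if $\delta<1$.*

*Proof (Sufficiency).* If $\delta<1$, there is a sequence $\langle\omega_k\rangle_0^\infty$, with finite sum $\Omega$, such that $d_{j+k}\le\omega_kd_j$ for all $j\ge1$ and $k\ge0$. By Theorem 4.2, it suffices to show that $S_s<\infty$ implies $\sum_t1/p_t<\infty$.

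Let $e_t=G(s,t)$. For $T\ge s$,

$$\sum_{k=s}^Te_k\sum_{t>T}a_{kt}p_t=p_s. \tag{4.5}$$

Indeed, this holds at $T=s$, and in passing from $T-1$ to $T$ the left side changes by $e_Tr_T-p_T(Ae)_T=0$. The inner sum in (4.5) is at most $\omega_{T-k}r_T=\omega_{T-k}p_T$. So $p_s/p_T\le\sum_{k=s}^T\omega_{T-k}e_k$. Summing over $T$ and using the Cauchy–Schwarz inequality,

$$p_s\sum_{T=s}^N\frac1{p_T}\le\Omega\sum_{k=s}^Ne_k\le\Omega\,p_s\sqrt{S_s}\,\Big(\sum_{k=s}^N\frac1{p_k}\Big)^{1/2}.$$

Hence $\sum_{T\ge s}1/p_T\le\Omega^2S_s$.

*(Necessity).* Let $\delta=1$. Any pattern is realized by a uniform program: take $z_t=1$, $\xi_t=\sum_{j>t}d_j$ and $g_t(x)=4D\gamma_t(x/D)^{1/4}$. Then $x_t=D$, $g_t'(x_t)=\gamma_t$ and $c_t\ge1$. We shall construct a pattern for which $e_t=G(0,t)$ is bounded and

$$\sum_te_t=\infty,\qquad\sup_T\sum_{t\le T}\frac{G(t,T)e_t^2}{e_T}<\infty. \tag{4.6}$$

The program is then inefficient, by Theorem 3.1. By Lemma 4.2(a) it has competitive prices with $p_0=1$. These satisfy $1/p_t\ge e_t$, and hence (1.1).

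We define dates $N_1<N_2<\cdots$ and patterns $\gamma^{(k)}$ inductively. Let $\gamma^{(0)}\equiv\gamma^-$, and choose $N_1$ with $\sum_{t>N_1}e^{(0)}_t<1$.

Suppose that $\gamma^{(k-1)}_t=\gamma^-$ for $t>N_k$, and that $\sum_{t>N_k}e^{(k-1)}_t<1/k$. Raise the pattern to $\gamma^+$ at dates $N_k+1,N_k+2,\dots$, one date at a time. Each change multiplies $\sum_{t>N_k}e_t$ by at most 4, and by monotone convergence this sum tends to infinity. Stop as soon as it reaches $1/k$. Call the pattern $\gamma^{(k)}$ and the sum $\mu_k$, so that $1/k\le\mu_k<4/k$.

Choose $N_k'>N_k$ with $\sum_{t>N_k'}e^{(k)}_t\le\mu_k^2/2$. Next choose $N_{k+1}>N_k'$ so large that $\gamma^{(k)}_t=\gamma^-$ for $t>N_{k+1}$, that $\sum_{t>N_{k+1}}e_t^{(k)}<1/(2k)$, and that

$$G(t,T)/e_T\le\tfrac32R^{(k)}_t,\qquad t\le N_k',\quad T>N_{k+1}, \tag{4.7}$$

for every pattern agreeing with $\gamma^{(k)}$ up to $N_{k+1}$. The last requirement can be met, since otherwise there would be a sequence contradicting Lemma 4.2(b). This completes the inductive step.

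Let $\gamma$ be the pattern which agrees with each $\gamma^{(k)}$ up to $N_{k+1}$. The sum of $e_t$ over the block $I_k=(N_k,N_{k+1}]$ lies between $1/(2k)$ and $\mu_k$. So $e$ is bounded and $\sum_te_t=\infty$.

For $t\in I_k$, (2.3) gives $e_tR^{(k)}_t\le\mu_k$. Let $T>N_{k+1}$. Using (4.7) for $t\le N'_k$, and $G(t,T)e_t\le e_T$ for the other dates of the block,

$$\sum_{t\in I_k}\frac{G(t,T)e_t^2}{e_T}\le\tfrac32\mu_k^2+\tfrac12\mu_k^2=2\mu_k^2.$$

The block containing $T$ contributes at most 4 to the second sum in (4.6), and the dates up to $N_1$ contribute at most $\sum_{t\le N_1}e_t$. Since $\sum_k\mu_k^2<\infty$, (4.6) follows. ∎

*Remark.* The criterion thus holds for one-hoss shay and straight-line depreciation, and for finite mixtures of geometric schedules. It fails for $d_j=j^{-\beta}$, however large $\beta>1$ may be.

## 5. Efficiency and optimality: The stationary case

We now fix the technology over time and allow $n$ capital goods, with schedules $d^i_j\ge0$ such that $0<D_i\equiv\sum_jd^i_j<\infty$. A feasible program satisfies

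$$x^i_t=\sum_{j\ge1}d^i_jz^i_{t-j},\qquad c_t=g(x_t)-\sum_iz^i_t\ge0,\qquad z^i_t\ge0,\qquad t\ge0.$$

Throughout this section we assume

(T.3) $g:\mathbb R^n_+\to\mathbb R_+$ is non-decreasing, continuous and concave, and $g(D_1\bar z,\dots,D_n\bar z)\le\bar z$ for some $\bar z>0$.

(T.4) Stationary consumption $g(D_1z^1,\dots,D_nz^n)-\sum_iz^i$ has a maximum $c^*>0$ at some $z^*\gg0$. Near the corresponding stock $x^*$, $g$ is twice continuously differentiable with a negative definite Hessian.

(U.1) $u:\mathbb R_+\to\mathbb R$ is strictly increasing, continuous and concave, and is twice continuously differentiable near $c^*$.

Normalize $u'(c^*)=1$. The initial history is $z_t=z^*$ for $t<0$, and the *golden rule program* continues it forever. By concavity we may enlarge $\bar z$ so that $\bar z>\sum_iz^{*i}$. Then every feasible program has $\sum_iz^i_t\le\bar z$, by induction.

Define

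$$a^i_j=d^i_j/D_i,\qquad a_j=\frac1n\sum_ia^i_j,\qquad m(t)=\sum_ja_j\min(j,t)=\sum_{k=0}^{t-1}\sum_{j>k}a_j.$$

Since $D_i\,\partial_ig(x^*)=1$, the number $a^i_j$ is the return at age $j$ on a marginal investment in good $i$. These returns sum to one, so the golden rule program is competitive at the prices $p_t=1$, and satisfies (1.1). Let $e_0=1$ and $e_t=\sum_{j=1}^ta_je_{t-j}$.

For any feasible program, put $\varepsilon_t=z^*-z_t$ and $y^i_t=\sum_{j=1}^ta^i_j\varepsilon^i_{t-j}$. Then $x^i_t=x^{*i}-D_iy^i_t$, and

$$c_t-c^*=\sum_i(\varepsilon^i_t-y^i_t)-L(y_t),\qquad\kappa|y|^2\le L(y)\le M|y|^2, \tag{5.1}$$

for some $\kappa,M>0$. These bounds on the convex function $L$ hold near zero by (T.4). They extend, by convexity and continuity, to all $y$ corresponding to stocks in $\prod_i[0,D_i\bar z]$. We shall also use the identity

$$\sum_{t=0}^T(\varepsilon^i_t-y^i_t)=\sum_{s=0}^T\varepsilon^i_s\sum_{j>T-s}a^i_j. \tag{5.2}$$

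Below, $C$ denotes a positive constant which may change from line to line.

**Theorem 5.1.** *Let $n=1$. The golden rule program is efficient if and only if $\sum_te_t^2=\infty$.*

*Proof.* The program is uniform, and $S_s=\sum_te_t^2$ for every $s$. Apply Theorem 4.2. ∎

**Theorem 5.2.** *For any $n$, the golden rule program is optimal if and only if*

$$\sum_{t\ge1}m(t)^{-2}=\infty. \tag{5.3}$$

*Proof (Necessity).* Suppose that the series converges. Put $\varepsilon^i_t=\lambda/m(t+1)$ for every $i$. Since $m$ is non-decreasing, (5.2) gives

$$\sum_{t=0}^T\sum_i(\varepsilon^i_t-y^i_t)\ge n\lambda\quad\text{for all } T.$$

Each $y^i$ is the convolution of $\varepsilon^i$ with a probability distribution, so $\sum_t|y_t|^2\le\sum_t|\varepsilon_t|^2\le C\lambda^2$. By (5.1), $\sum_t(c_t-c^*)^2\le C\lambda^2$ for small $\lambda$. The program is then feasible, and

$$u(c_t)-u(c^*)\ge c_t-c^*-C(c_t-c^*)^2.$$

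Thus $\sum_{t\le T}[u(c_t)-u(c^*)]\ge n\lambda-C\lambda^2$ for all $T$. For small $\lambda$ this violates (2.2).

*(Sufficiency).* Suppose that the golden rule program is not optimal. Since $u(c)-u(c^*)\le c-c^*$, some feasible program has $\liminf_T\sum_{t\le T}(c_t-c^*)>0$. By Abel summation, there are $\alpha>0$ and $\rho_0\in(0,1)$ such that $\sum_t\rho^t(c_t-c^*)\ge\alpha$ for $\rho_0\le\rho<1$.

Let $P_i$, $P$ and $Y_i$ be the generating functions of $a^i$, $a$ and $y^i$. Put $Q(\rho)=\sum_t\rho^t|y_t|^2$. By (5.1),

$$\sum_i\frac{1-P_i(\rho)}{P_i(\rho)}Y_i(\rho)\ge\alpha+\kappa Q(\rho).$$

Now $1-P_i\le n(1-P)$ and $P_i(\rho)\ge P_i(\rho_0)>0$. Hence

$$C\,[1-P(\rho)]\,|Y(\rho)|\ge\alpha+\kappa Q(\rho). \tag{5.4}$$

Hilbert's inequality states that $\sum_{s,t\ge0}b_sb_t/(s+t+1)\le\pi\sum_tb_t^2$ for square-summable real sequences [Hardy, Littlewood and Pólya (1952, ch. 9)]. Applied to $b_t=\rho^ty^i_t$, it gives

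$$\Phi(\rho)\equiv\int_0^\rho|Y(\sigma)|^2d\sigma\le\pi Q(\rho).$$

Combining this with (5.4),

$$\frac1{(1-P)^2}\le\frac{C^2\,\Phi'}{(\alpha+\kappa\Phi/\pi)^2}.$$

The right side has a finite integral over $[\rho_0,1)$, whether or not $\Phi$ is bounded. So $\int_{\rho_0}^1(1-P)^{-2}d\rho<\infty$.

Finally, on the interval $[1-1/t,\,1-1/(t+1)]$,

$$1-P(\rho)=\sum_ja_j(1-\rho^j)\le m(t)/t.$$

This interval has length $1/[t(t+1)]$, so it contributes at least $m(t)^{-2}/2$ to the integral. Hence (5.3) fails. ∎

The two series can be compared when capital does not improve with age indefinitely.

**Lemma 5.1.** *If $\langle a_j\rangle$ is eventually non-increasing and $\sum_tm(t)^{-2}<\infty$, then $\sum_te_t^2<\infty$.*

*Proof.* Let $\zeta$ be the point of the unit circle with argument $\tau$. Since $m$ is unbounded, $a_j>0$ for all large $j$. So $P(\zeta)\ne1$ for $0<|\tau|\le\pi$.

Take $\tau>0$ small, and let $t$ be the integer part of $1/\tau$. Put

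$$X=\sum_ja_j(1-\cos j\tau),\qquad Z=\sum_ja_j\sin j\tau,\qquad R=\sum_{j>t}a_j,\qquad V=\sum_{j\le t}ja_j.$$

Then $|1-P(\zeta)|^2=X^2+Z^2$ and $m(t)=V+tR$.

The terms with $t/2\le j\le t$ show that $ta_{t+1}\le CX$. Summation by parts gives

$$\Big|\sum_{j>t}a_j\cos j\tau\Big|\le\frac{a_{t+1}}{\sin(\tau/2)}\le2\pi ta_{t+1}.$$

Hence $R\le X+2\pi ta_{t+1}\le CX$. Also $Z\ge\tau V/2-R$. Therefore

$$\tau m(t)\le\tau V+R\le2Z+3R\le C|1-P(\zeta)|.$$

Integrating over the intervals $(1/(t+1),1/t]$, and using symmetry, we find that $|1-P(\zeta)|^{-2}$ is integrable on the circle.

For $0<\rho<1$,

$$|P(\zeta)-P(\rho\zeta)|\le1-P(\rho)\le|1-P(\rho\zeta)|,$$

so $|1-P(\zeta)|\le2|1-P(\rho\zeta)|$. The generating function of $e$ is $1/(1-P)$. By Parseval's identity, $\sum_te_t^2\rho^{2t}$ is bounded as $\rho\to1$. ∎

**Theorem 5.3.** *Suppose that each of the $n$ schedules is eventually non-increasing. The golden rule program is efficient if and only if (5.3) holds.*

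*Proof.* If (5.3) holds, the program is optimal, and therefore efficient. If it fails, Lemma 5.1 allows us to apply Lemma 4.1 with $a_{st}=a_{t-s}$, $p_t=1$, $b=\min_iz^{*i}$, and $M$ as in (5.1).

Given the resulting sequence $\varepsilon$, reduce investment in each good by $\varepsilon_t/n$. Then $y_t\ge0$ and $\sum_iy^i_t=(A\varepsilon)_t$, so $L(y_t)\le M(A\varepsilon)_t^2$. By (4.4) and (5.1), $c_0>c^*$ and $c_t\ge c^*$ for all $t$. ∎

*Remark.* Linear utility is allowed in Theorem 5.2. So, for these schedules, the golden rule program is efficient exactly when it is consumption-value-maximizing in the sense of Mitra and Ray. By Theorem 5.3, one sufficiently durable capital good is enough to destroy both properties.

When the golden rule program is not optimal, one might expect some other program to take its place. With one capital good and curved utility, none does. The proof uses slowly decreasing weights.

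**Lemma 5.2.** *Let $\langle a_j\rangle$ be eventually non-increasing, and let $\eta>0$. There is a non-increasing summable sequence, with $0<\phi_t\le1$, such that*

$$\sum_{j=1}^ta_j(\phi_{t-j}-\phi_t)\le\eta\phi_t\quad\text{for all } t. \tag{5.5}$$

*Proof.* The sequence $\bar a_j=2^{-j}+\sup_{k\ge j}a_k$ is positive and non-increasing, and has a finite sum $\sigma$. Define a positive linear operator by

$$(H\psi)_t=\sigma\psi_t+\sum_{j=1}^t\bar a_j(\psi_{t-j}-\psi_t).$$

Let $\psi^N$ be the indicator of $\{0,\dots,N\}$. Then $(H\psi^N)_t$ equals $\sigma$ for $t\le N$, and $\sum_{j=t-N}^t\bar a_j$ for $t>N$. This sequence is positive and non-increasing. Its sum is

$$\sigma(N+1)+\sum_j\bar a_j\min(j,N+1),$$

which is at most $(\sigma+\eta/2)(N+1)$ for all $N$ beyond some $N_0$.

Consider the cone of non-negative, non-increasing, summable sequences which are constant on $\{0,\dots,N_0\}$. Each is a non-negative combination of the $\psi^N$ with $N\ge N_0$. So $H$ maps the cone into itself, and multiplies sums by at most $\sigma+\eta/2$. Therefore

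$$\phi=\sum_{k\ge0}(\sigma+\eta)^{-k}H^k\psi^{N_0}$$

belongs to the cone, is positive, and satisfies $H\phi\le(\sigma+\eta)\phi$. This implies (5.5). Rescale so that $\phi_0=1$. ∎

**Theorem 5.4.** *Let $n=1$, let the schedule be eventually non-increasing, and let $u''(c^*)<0$. From the golden rule history, no program other than the golden rule program is optimal. Consequently an optimal program exists if and only if (5.3) holds.*

*Proof.* Let $F$ be the compact convex set of pairs $(\varepsilon,y)$ with

$$0\le x^*-D_1y\le D_1\bar z,\qquad0\le z^*-\varepsilon\le g(x^*-D_1y).$$

The origin is interior to $F$. On $F$, define the convex function

$$\Lambda(\varepsilon,y)=\varepsilon-y-\big[u\big(g(x^*-D_1y)-z^*+\varepsilon\big)-u(c^*)\big].$$

At the origin, $\Lambda$ and its gradient vanish, and its Hessian is positive definite. So there are $\kappa_1,C_1>0$ with $\Lambda\ge\kappa_1\varepsilon^2$ on $F$, and $\Lambda(0,y)\le C_1y^2$ for small $y$.

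Take a feasible program with $\varepsilon\not\equiv0$. Choose $\phi$ as in Lemma 5.2, with $\eta$ small, and put $\varepsilon'_t=(1-\phi_t)\varepsilon_t$. Then

$$(\varepsilon'_t,y'_t)=(1-\phi_t)(\varepsilon_t,y_t)+\phi_t(0,\nu_t),\qquad\nu_t=-\sum_{j=1}^ta_j\Big(\frac{\phi_{t-j}}{\phi_t}-1\Big)\varepsilon_{t-j}.$$

By (5.5), $|\nu_t|\le\eta\bar z$. For small $\eta$, therefore, $(0,\nu_t)\in F$, and the new program is feasible. By convexity,

$$\Lambda(\varepsilon_t,y_t)-\Lambda(\varepsilon'_t,y'_t)\ge\phi_t(\kappa_1\varepsilon_t^2-C_1\nu_t^2). \tag{5.6}$$

The Cauchy–Schwarz inequality and (5.5) give

$$\sum_t\phi_t\nu_t^2\le\eta\sum_t\sum_{j=1}^ta_j(\phi_{t-j}-\phi_t)\varepsilon_{t-j}^2\le\eta\sum_s\phi_s\varepsilon_s^2. \tag{5.7}$$

By (5.2) and the definition of $\Lambda$,

$$\sum_{t\le T}[u(c'_t)-u(c_t)]=-\sum_{s\le T}\phi_s\varepsilon_s\sum_{j>T-s}a_j+\sum_{t\le T}\big[\Lambda(\varepsilon_t,y_t)-\Lambda(\varepsilon'_t,y'_t)\big].$$

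The first term tends to zero, because $\phi$ is summable and $\varepsilon$ is bounded. By (5.6) and (5.7), the lower limit of the second is at least $(\kappa_1-C_1\eta)\sum_s\phi_s\varepsilon_s^2$, which is positive for small $\eta$. So the given program is not optimal. The last assertion follows from Theorem 5.2. ∎

**Example 5.1.** (*The golden rule need not be efficient*)

Let $n=1$, $g(x)=x^{1/2}$, $u(c)=c^{1/2}$, and $d_j=j^{-\beta}$ with $\beta>1$. Then $x^*=D_1^2/4$ and $z^*=c^*=D_1/4$, and the assumptions of this section hold.

For $\beta<2$, $m(t)$ is of order $t^{2-\beta}$. For $\beta\ge2$, it grows at most logarithmically. So (5.3) holds exactly when $\beta\ge3/2$.

If $\beta\ge3/2$, the golden rule program is efficient, and it is the only optimal program from the golden rule history. If $1<\beta<3/2$, it is still competitive at a zero rate of interest, and still has the highest consumption of any stationary program. Yet another feasible program consumes more at date 0 and no less at any later date, and no optimal program from that history exists.
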